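# Spread-Blended Conditional Gradients: acceleration with a separation cost set by the tangent cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a blended conditional gradient method for minimizing a smooth convex function with quadratic growth and condition number $\kappa$ over a compact convex set, known only through a weak-separation oracle. The method needs $O(\sqrt\kappa\log(1/\varepsilon))$ gradients, with no burn-in. In the same run it takes $O((\delta+1)\log(1/\varepsilon)+\kappa\delta)$ Frank–Wolfe steps, where $\delta$ is the statistical dimension of the tangent cone at the minimizer. On a polytope of diameter $D$ and pyramidal width $W$, the number of these steps is also $O((s+1)\log(1/\varepsilon)+\kappa D^2/W^2)$, where $s$ is the dimension of the optimal face. No complementarity condition or coordinate structure is used. Both bounds follow from one theorem, whose additive term we show to be optimal for deterministic methods. The bounds count oracle calls; between calls the method solves convex programs over stored data.

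## 1 Introduction

Conditional gradient methods minimize a convex function $f$ over a set $P$ by asking only linear questions about $P$. The blended conditional gradient algorithm (BCG) of Braun, Pokutta, Tu and Wright [4] alternates descent over known vertices with calls to a weak-separation oracle of accuracy $K$. Let $f$ be $L$-smooth and $\alpha$-strongly convex on a polytope of diameter $D$ and pyramidal width $W_P$, and put $\kappa=L/\alpha$. Their main theorem, with their estimates for its constants $C^\Delta$ and $\mu$, bounds the number of iterations by
$$
O\Big(K^2\frac{C^\Delta}{\mu}\log\frac1\varepsilon\Big)=O\Big(K^2\kappa\,\frac{D^2\dim P}{W_P^2}\log\frac1\varepsilon\Big).
$$
They also ask whether blending can be accelerated.

We replace this bound by
$$
O\Big(\sqrt\kappa\log\frac1\varepsilon\Big)\ \text{gradients}\quad\text{and}\quad O\Big(K(s+1)\log\frac1\varepsilon+K^2\kappa\frac{D^2}{W_P^2}\Big)\ \text{Frank–Wolfe steps},
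$$
where $s$ is the dimension of the optimal face. We also remove the assumption that $P$ is a polytope.

### Related work

Linear rates in terms of the pyramidal width are due to Lacoste-Julien and Jaggi [13]. Blended pairwise conditional gradients [21] remove the factor $\dim P$ from the BCG bound. Localized analyses [18, 22] give $O(\kappa D^2W_F^{-2}\log(1/\varepsilon))$ calls to each oracle, where $W_F\ge W_P$ depends on the optimal face. Garber [10] obtains $O((s+1)\kappa D^2\log(1/\varepsilon))$ calls for normalized polytopes in standard form, using a face-constrained oracle. In these bounds, $\kappa$ and the geometry jointly multiply the logarithm. For the spectrahedron, see [11].

Conditional gradient sliding [15] attains the accelerated gradient count with $O(1/\varepsilon)$ linear minimizations. The method of [8] accelerates after a burn-in that depends on the position of the optimum. The sparsity-dependent accelerated bounds of [9] assume complementarity conditions. Cutting-plane methods avoid polytope conditioning but pay for the ambient dimension $n$. For example, Halbey, Welzel and Pokutta [12] use $O(n^2\log(1/\varepsilon))$ calls, even for nonsmooth $f$.

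We borrow several tools. Epochs and weak separation come from [4, 5]. Our regularizer is related to the inscribed ellipsoid method [19], with a trace-minus-log-determinant penalty as in confidence-weighted learning [7]. The inner loop applies Nesterov's coupling [17] to a smooth convex interpolant of the kind studied in [20]. The outer analysis uses the regret identity of online gradient descent [23].

### Contribution

**Acceleration with a local separation cost.** One algorithm attains the accelerated gradient count together with a number of Frank–Wolfe steps governed by the shape of $P$ at the minimizer (Theorem 3.1). It does not know this shape in advance. A second, unaccelerated variant evaluates $f$ only on $P$, so it applies under the hypotheses of [4].

**Statistical dimension.** For every compact convex set, the local shape is controlled by the statistical dimension of the tangent cone (Lemma B.2). This is the quantity that counts Gaussian measurements in convex recovery [1, 6]. Here it takes the place of both the ambient dimension and the pyramidal width.

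**A lower bound.** The additive term of Theorem 3.1 is necessary for deterministic methods, even for a known quadratic minimized at a vertex (Proposition 5.1).

### Outline

Section 2 introduces the regularizer and two oracles. Section 3 contains the algorithm and the main theorem. Section 4 implements the descent oracle, and Section 5 proves the lower bound. The appendices contain the geometric estimates.

## 2 Preliminaries

Throughout, $P\subset\mathbb R^n$ is compact and convex with Euclidean diameter $D>0$. Its extreme points are called vertices. The function $f$ is convex and $L$-smooth, that is,
$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le L\|y-x\|^2/2,$$
either on $P$ or on $\mathbb R^n$, as specified. We assume that for some $x^*\in P$ and $0<\alpha\le L$,
$$
f(x)-f(x^*)\ge\alpha\|x-x^*\|^2/2\qquad(x\in P).\tag{1}
$$
Strong convexity on $P$ implies (1). A first-order call returns $f$ and $\nabla f$ at one point. Constants in $O(\cdot)$ are absolute.

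A *profile with error* $\eta\ge0$ consists of a linear subspace $E$, a vector $w$ and a number $q\ge0$ such that
$$
\operatorname{dist}(v-x^*,E)\le\psi(v):=\langle w,v-x^*\rangle+\sqrt{q\langle\nabla f(x^*),v-x^*\rangle/L}+\eta\qquad(v\in P).
$$
The radicand is nonnegative by optimality of $x^*$, and $\psi$ is concave on $P$. We write $k=\dim E$ and call the profile *exact* if $\eta=0$. For a polytope, one may think of $E$ as the directions of the optimal face, and of $\|w\|$ as the aperture of $P$ around that face. The parameter $q$ accounts for curved boundaries. Profiles occur only in the analysis.

### 2.1 The spread of a convex combination

*Weights* are finitely supported probability vectors $\lambda$ on $P$. We write $x(\lambda)=\sum_v\lambda_vv$, and $\Delta^S$ for the weights supported on a finite set $S$. The *spread* of $\lambda$ at radius $r>0$ is
$$
H_r(\lambda)=\min_{\sigma>0,\ B\succ0,\ p\in\mathbb R^n}\Big\{\operatorname{tr}B-\ln\det B-\ln\sigma-n-1+\sum_v\lambda_v\sqrt{\sigma^2+\|B(v-p)\|^2/r^2}\Big\}.
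$$
The objective is at least $(\operatorname{tr}B-\ln\det B-n)+(\sigma-\ln\sigma-1)\ge0$. In the variables $(\sigma,B,Bp)$ it is smooth and strictly convex with compact sublevel sets, so it has a unique minimizer. The spread is nonnegative, concave and upper semicontinuous in $\lambda$, and nonincreasing in $r$.

Using the minimizer for $\lambda$, define for every $v\in\mathbb R^n$
$$
\hat v=\big(1,(v-p)/r\big),\qquad \hat B=\operatorname{diag}(\sigma,B),\qquad \rho_v=\|\hat B\hat v\|>0,\qquad u_v=\hat B\hat v/\rho_v,
$$
and put $\nu=\sum_v\lambda_v\rho_v$. The following lemma is proved in Appendix A.

**Lemma 2.1.**

(i) We have $\sum_v\lambda_v\rho_vu_vu_v^\top=\operatorname{diag}(1,I-B)\preceq I$.

(ii) For any weights $\lambda'$, the matrix $X=\sum_v(\lambda'_v-\lambda_v)\rho_vu_vu_v^\top$ satisfies
$$\ln|\det(I+X)|\le H_r(\lambda')-H_r(\lambda)\le\operatorname{tr}X.$$

(iii) For every profile, with $x=x(\lambda)$,
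$$\nu\le d(x):=k+2+\psi(x)/r,\qquad H_r(\lambda)\le k\ln(1+D/r)+1+\psi(x)/r.$$

### 2.2 Spread Descent Oracle

Given a radius $r$ and a *tilt* $a\in\mathbb R^n$, put $\Phi=Lr^2$, $f_a=f+\langle a,\cdot\rangle$, and
$$
\Theta(\lambda)=f_a(x(\lambda))-\Phi H_r(\lambda),\qquad h(y)=\frac{f(y)-f(x^*)}{\Phi},\qquad\varphi(y)=\frac{f_a(y)-f_a(x^*)}{\Phi}.
$$
By (1) and convexity, for $y\in P$ and $e=(y-x^*)/r$,
$$
\|e\|\le\sqrt{2\kappa h(y)},\qquad\psi(y)/r\le\langle w,e\rangle+\sqrt{q\,h(y)}+\eta/r.\tag{2}
$$

> **Oracle 1: $\operatorname{SpDO}(\lambda,r,a)$, with slack $\omega\ge0$**
>
> *Input:* weights $\lambda$ with $x=x(\lambda)$, radius $r$, tilt $a$.
>
> *Output:* weights $\lambda'$ with $x'=x(\lambda')$ and a point $\bar x\in P$. For some *progress* $\Gamma\ge0$ and every profile, they satisfy
> $$\Theta(\lambda')\le\Theta(\lambda)-\Phi\Gamma,\tag{3}$$
> $$\varphi(\bar x)\le Q,\qquad\varphi(x')\le Q+d(x'),\qquad Q:=Kd(\bar x)+\frac{\Gamma+h(x)+h(\bar x)}{128}+\omega.\tag{4}$$

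Section 4 gives an accelerated implementation with $\omega=0$, and one with $\omega=8\kappa$ that evaluates $f$ only on $P$.

### 2.3 Weak-Separation Oracle

Access to $P$ is through the oracle of [5], as in BCG.

> **Oracle 2: $\operatorname{LPsep}_P(c,x,\tau,K)$**
>
> *Input:* $c\in\mathbb R^n$, $x\in P$, $\tau>0$, $K\ge1$.
>
> *Output:* either a vertex $v$ with $\langle c,x-v\rangle\ge\tau/K$, or **false**, certifying $\langle c,x-z\rangle\le\tau$ for all $z\in P$.

A call that returns a vertex is a *Frank–Wolfe step*. The other calls are *negative*. One linear minimization implements the oracle with $K=1$.

## 3 Spread-Blended Conditional Gradients

Algorithm 1 halves the radius after each call to Oracle 1, which we call an *epoch*. Rewarding spread makes every new vertex worth a fixed fraction of $\Phi$. It also pushes the iterate away from $x^*$. The tilt learns this bias from earlier epochs and offsets it, so that its cost is paid only once.

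> **Algorithm 1: Spread-Blended Conditional Gradients**
>
> *Input:* $L$, $\alpha$, $K$, a vertex $x^0$, and $\Phi_0>0$ with $f(x^0)-f(x^*)\le2\Phi_0$.
>
> 1. Let $\lambda^0$ be the unit weight on $x^0$. Put $\beta=1/(400\kappa)$ and $r_j=2^{-j}\sqrt{\Phi_0/L}$.
> 2. For $j=0,1,\dots$:
>    - $w_j\leftarrow\beta\sum_{i<j}(x^{i+1}+\bar x^i-2x^j)/r_i$;
>    - $(\lambda^{j+1},\bar x^j)\leftarrow\operatorname{SpDO}(\lambda^j,r_j,Lr_jw_j)$;
>    - $x^{j+1}\leftarrow x(\lambda^{j+1})$.

As in [4], one can take for $\Phi_0$ half the Frank–Wolfe gap at $x^0$.

**Theorem 3.1.** *Assume (1), let $0<\varepsilon\le2\Phi_0$, and put*
$$
\Lambda=\Big\lceil\log_2\frac{700K\kappa(\Phi_0+LD^2)}{\varepsilon}\Big\rceil,\qquad R=\inf\Big\{\big(K(k+1)+K^2q\big)\Lambda+K^2\kappa\|w\|^2\Big\},
$$
*where the infimum runs over all exact profiles. In both cases below, Algorithm 1 ensures $f(x^\Lambda)-f(x^*)\le\varepsilon$.*

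*(i) Let $f$ be convex and $L$-smooth on $\mathbb R^n$, and implement Oracle 1 by Algorithm 2. Computing $x^\Lambda$ takes $O(\sqrt\kappa\,\Lambda)$ first-order calls and $O(R)$ Frank–Wolfe steps. The number of negative calls is $O(\sqrt\kappa\,\Lambda)$, and for $K=1$ it is also $O(R)$.*

*(ii) Let $f$ be convex and $L$-smooth on $P$, and implement Oracle 1 by Algorithm 3. Computing $x^\Lambda$ takes $O(R+\kappa\Lambda)$ first-order and weak-separation calls, and $f$ is evaluated only on $P$.*

*Proof.* Fix a profile with error $\eta$ and a number $J\ge1$ of epochs. Let $h_j$ be the function $h$ at radius $r_j$, and let $\Gamma_j$ be the progress of epoch $j$. Define
$$
e_j=\frac{x^{j+1}-x^*}{r_j},\qquad g_j=e_j+\frac{\bar x^j-x^*}{r_j},\qquad\zeta_j=h_j(x^{j+1})+h_j(\bar x^j).
$$
We track the potential
$$
\Psi_j=h_j(x^j)+\langle w_j,x^j-x^*\rangle/r_j-H_{r_j}(\lambda^j),
$$
which satisfies $\Psi_0\le2$.

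*One epoch.* Halving the radius multiplies $h$ by four and does not decrease the spread. Hence (3) gives
$$
\Psi_{j+1}-\Psi_j+\Gamma_j\le3h_j(x^{j+1})+\langle w_j,e_j\rangle+2\langle w_{j+1}-w_j,e_j\rangle.
$$
In epoch $j$ we have $\varphi(y)=h_j(y)+\langle w_j,y-x^*\rangle/r_j$. Three times the first inequality of (4) plus four times the second yields
$$
3h_j(x^{j+1})+\langle w_j,e_j\rangle\le7Q+4d(x^{j+1})-h_j(x^{j+1})-3h_j(\bar x^j)-3\langle w_j,g_j\rangle.
$$
Since $d\ge0$, the terms on the right that contain $d$ total at most $9K(d(x^{j+1})+d(\bar x^j))$. By (2), this is at most
$$
18K(k+2+\eta/r_j)+9K\langle w,g_j\rangle+9K\sqrt{2q\zeta_j}.
$$
Use $9K\sqrt{2q\zeta_j}\le\zeta_j/8+324K^2q$ and put $w^\circ=3Kw$. We obtain
$$
\Psi_{j+1}-\Psi_j+\tfrac{121}{128}\Gamma_j+\tfrac78\zeta_j\le18K(k+2+\eta/r_j)+324K^2q+7\omega+\tfrac7{128}h_j(x^j)+A_j,\tag{5}
$$
where
$$A_j=3\langle w^\circ-w_j,g_j\rangle+2\langle w_{j+1}-w_j,e_j\rangle.$$

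*The tilt.* We compare $w_j$ with the online gradient iterate $\tilde w_j=\beta\sum_{i<j}g_i$, which depends on the unknown $x^*$. Put $\xi_j=\sqrt{\kappa\zeta_j}$ and $\xi_{-1}=0$. By (2), $\|e_j\|\le\frac32\xi_j$ and $\|g_j\|\le2\xi_j$. For $j\ge1$,
$$
w_j-\tilde w_j=-2\beta(x^j-x^*)\sum_{i<j}\frac1{r_i},\qquad\sum_{i<j}\frac1{r_i}\le\frac2{r_{j-1}}.
$$
Therefore, for all $j\ge0$,
$$\|w_j-\tilde w_j\|\le6\beta\xi_{j-1},\qquad \|w_{j+1}-w_j\|\le8\beta\xi_j+6\beta\xi_{j-1}.$$
Together with the identity
$$
2\beta\langle w^\circ-\tilde w_j,g_j\rangle=\|w^\circ-\tilde w_j\|^2-\|w^\circ-\tilde w_{j+1}\|^2+\beta^2\|g_j\|^2,
$$
these bounds give
$$
A_j\le600\kappa\big(\|w^\circ-\tilde w_j\|^2-\|w^\circ-\tilde w_{j+1}\|^2\big)+30\beta\xi_j^2+54\beta\xi_j\xi_{j-1}.
$$
As $84\beta\kappa=0.21$, it follows that
$$
\sum_{j<J}A_j\le5400K^2\kappa\|w\|^2-600\kappa\|w^\circ-\tilde w_J\|^2+0.21\sum_{j<J}\zeta_j.\tag{6}
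$$

*The final potential.* Write $\hat h=h_J(x^J)$ and $C_J=k\ln(1+D/r_J)+1+\eta/r_J$. By Lemma 2.1(iii) and (2),
$$
\Psi_J\ge\hat h-\|w_J-w\|\sqrt{2\kappa\hat h}-\sqrt{q\hat h}-C_J\ge-\kappa\|w_J-w\|^2-q/2-C_J.
$$
Splitting $w_J-w=(w_J-\tilde w_J)+(\tilde w_J-w^\circ)+(w^\circ-w)$ gives
$$
-\Psi_J\le0.001\,\zeta_{J-1}+3\kappa\|w^\circ-\tilde w_J\|^2+27K^2\kappa\|w\|^2+q/2+C_J.\tag{7}
$$

*Summation.* Sum (5) over $j<J$ and insert (6) and (7). Use $h_0(x^0)\le2$, $h_j(x^j)\le4\zeta_{j-1}$ for $j\ge1$, and $\sum_{j<J}1/r_j\le1/r_J$. The coefficient left on $\sum_j\zeta_j$ is at least $\frac78-\frac{28}{128}-0.211>\frac13$. Thus
$$
\frac13\sum_{j<J}(\Gamma_j+\zeta_j)\le4+\big(18K(k+2)+325K^2q+7\omega\big)J+k\ln\Big(1+\frac D{r_J}\Big)+\frac{19K\eta}{r_J}+5427K^2\kappa\|w\|^2.\tag{8}
$$

*Accuracy.* Apply (8) to the profile $E=\{0\}$, $w=0$, $q=0$, $\eta=D$. We have $f(x^J)-f(x^*)\le4Lr_J^2\zeta_{J-1}$ and $\omega\le8\kappa$, so
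$$
f(x^J)-f(x^*)\le1152K\kappa J4^{-J}\Phi_0+228K2^{-J}\sqrt{\Phi_0LD^2}\le700K\kappa\,2^{-J}(\Phi_0+LD^2).
$$
For $J=\Lambda$ this is at most $\varepsilon$.

*Cost.* Now apply (8) with $J=\Lambda$ to exact profiles. Since $\varepsilon\le2\Phi_0$, we have $\ln(1+D/r_\Lambda)\le2\Lambda$. Hence $\sum_{j<\Lambda}\Gamma_j=O(R+\omega\Lambda)$. Lemmas 4.3 and 4.4 below convert this into the counts in (i) and (ii). ∎

To make $R$ explicit we use two geometric quantities. Let $T$ be the closed cone generated by $P-x^*$, and let $\Pi_T$ be the projection onto it. The *statistical dimension* [1] of $T$ is $\delta=\mathbb E\|\Pi_Tg\|^2$, where $g$ is a standard Gaussian vector.

If $P$ is a polytope with vertex set $V$, let $F$ be the smallest face containing $x^*$. Put $s=\dim F$ and
$$
W_F=\min\{\operatorname{dist}(F',\operatorname{conv}(V\setminus F')):\ F'\text{ a nonempty face of }F,\ F'\ne P\}.
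$$
The same minimum over all nonempty proper faces of $P$ equals $W_P$ [18], so $W_F\ge W_P$.

**Corollary 3.2.** *Let $K=1$ in Theorem 3.1(i). The run uses $O(\sqrt\kappa\,\Lambda)$ first-order calls, and its total number of weak-separation calls obeys every applicable bound below.*

| Feasible set | Weak-separation calls |
|---|---|
| polytope | $O\big((s+1)\Lambda+\kappa D^2/W_F^2\big)$ |
| any compact convex set | $O\big((\delta+1)\Lambda+\kappa\delta\big)$ |
| any compact convex set | $O(\Lambda\dim P)$ |
| $\{X\succeq0:\operatorname{tr}X=1\}$ | $O\big((m^2+L/\gamma)\Lambda\big)$ |

*In the last row, $m$ is the multiplicity of the least eigenvalue of $\nabla f(x^*)$, and $\gamma$ is its distance to the next one.*

*Proof.* Use the profiles of Appendix B. For the third row, take for $E$ the direction space of $P$, with $w=0$ and $q=0$. ∎

For example, at a boundary point of rank $m$ of the nuclear norm ball in $\mathbb R^{p\times p}$, one has $\delta=O(mp)$ [6].

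Under the hypotheses of [4], part (ii) of the theorem and Lemma B.1 bound the total number of calls by
$$O\big((K(s+1)+\kappa)\Lambda+K^2\kappa D^2/W_F^2\big).$$
Since $s\le\dim P$ and $W_P\le W_F\le D$, this is never worse than the explicit BCG bound, up to constants and the argument of the logarithm.

## 4 Accelerated Spread Descent

Both implementations of Oracle 1 solve *master problems*
$$
U=\min_{\lambda\in\Delta^S}\ M(x(\lambda))-\Phi H_r(\lambda),\qquad\Phi=Lr^2,\tag{9}
$$
where $M$ is an explicitly known convex $L$-smooth function on $\mathbb R^n$. These are convex programs and require no oracle calls. A minimizer $\lambda$, with $x=x(\lambda)$, defines the affine *price*
$$
\ell(v)=\nu+\langle\nabla M(x),v-x\rangle/\Phi.
$$
The next lemma shows that a vertex of nonpositive price gains a fixed fraction of $\Phi$, whatever the shape of $P$.

**Lemma 4.1.**

(i) The price is positive on $\operatorname{conv}S$, and $\ell(x(\lambda'))-\nu\ge H_r(\lambda')-H_r(\lambda)$ for all $\lambda'\in\Delta^S$.

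(ii) If $z\in P$ and $\ell(z)\le0$, then adding $z$ to $S$ lowers $U$ by at least $\Phi/18$.

*Proof.* By Lemma 2.1(ii), the derivative of $H_r$ at $\lambda$ towards the unit weight on $v$ is $\rho_v-\nu$. Optimality gives $\ell(v)\ge\rho_v>0$ on $S$. Since $\sum_v\lambda_v\ell(v)=\nu=\sum_v\lambda_v\rho_v$, we have $\ell(v)=\rho_v$ whenever $\lambda_v>0$. The upper bound in Lemma 2.1(ii) now proves (i).

For (ii), note that $z\notin S$. Put $t=1/9$ and $c_v=\langle u_v,u_z\rangle$, and define
$$
\lambda'_z=t/\rho_z,\qquad\lambda'_v=\lambda_v(1-tc_v)\ge0\quad(v\in S).
$$
Write $\pi_v=\lambda_v\rho_v$ and $A=\sum_v\pi_vu_vu_v^\top=\operatorname{diag}(1,I-B)$. Then
$$
\hat B\sum_v(\lambda'_v-\lambda_v)\hat v=t(I-A)u_z=t\operatorname{diag}(0,B)u_z.
$$
Hence $\sum_v\lambda'_v=1$, and $x'=x(\lambda')$ satisfies $\|x'-x\|\le tr$.

The matrix of Lemma 2.1(ii) is $X=t(u_zu_z^\top-Z)$, where $Z=\sum_v\pi_vc_vu_vu_v^\top$. Using $2c_vc_{v'}\le c_v^2+c_{v'}^2$ and $A\preceq I$, we get
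$$
\|Z\|_{\mathrm F}^2=\sum_{v,v'}\pi_v\pi_{v'}c_vc_{v'}\langle u_v,u_{v'}\rangle^2\le\sum_v\pi_vc_v^2\,u_v^\top Au_v\le u_z^\top Au_z\le1.
$$
So the symmetric matrix $X$ has $\|X\|_{\mathrm F}\le2t<1/2$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$H_r(\lambda')-H_r(\lambda)\ge\operatorname{tr}X-4t^2.$$
On the other hand,
$$
\langle\nabla M(x),x'-x\rangle/\Phi=\sum_v(\lambda'_v-\lambda_v)\ell(v)\le\sum_{v\in S}(\lambda'_v-\lambda_v)\rho_v=\operatorname{tr}X-t.
$$
By smoothness of $M$, the objective of (9) changes by at most $\Phi(-t+t^2/2+4t^2)=-\Phi/18$. ∎

We build $M$ from first-order information on a finite set $Y$. Let
$$
m_Y(x)=\min_{\tau}\ \sum_{y\in Y}\tau_y\Big(f(y)-\frac{\|\nabla f(y)\|^2}{2L}\Big)+\frac L2\Big\|x-\sum_{y\in Y}\tau_yy^+\Big\|^2,\qquad y^+=y-\frac{\nabla f(y)}L,
$$
where $\tau$ ranges over probability vectors on $Y$. This is the Moreau envelope of a polyhedral convex function, so it is convex and $L$-smooth. It does not increase when $Y$ grows. For $y\in Y$ it is at most
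$$m_{\{y\}}(x)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2.$$

**Lemma 4.2.** Let $f$ be convex and $L$-smooth on $\Omega$. Assume either that $\Omega=\mathbb R^n$, or that $\Omega=P$ and $Y$ is a single point of $P$. Then $f\le m_Y$ on $\Omega$. Moreover, for $y\in Y$, $x\in\mathbb R^n$, $u\in\Omega$ and $G=\nabla f(y)-\nabla m_Y(x)$,
$$
f(u)\ge m_Y(x)+\langle\nabla m_Y(x),u-x\rangle+\langle G,u-y\rangle+\|G\|^2/(2L).\tag{10}
$$

*Proof.* For a single point, the first claim is smoothness. Otherwise take an optimal $\tau$ for $x$ and put $z=x-\sum_y\tau_yy^+$. Then
$$f(x)\le\sum_y\tau_yf(y^++z)\le\sum_y\tau_ym_{\{y\}}(y^++z)=m_Y(x).$$
For the second claim, convexity of $m_Y$ and $m_Y\le m_{\{y\}}$ give
$$
m_Y(x)+\langle\nabla m_Y(x),y-G/L-x\rangle\le f(y)-\langle\nabla f(y),G\rangle/L+\|G\|^2/(2L).
$$
This rearranges to (10) for $u=y$. The general case follows from $f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle$. ∎

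Put $\theta=2^{-\lceil\log_2\sqrt\kappa\rceil}$ and $N=128/\theta\le256\sqrt\kappa$. Algorithm 2 performs $N$ accelerated steps, in blocks of length $b$ that share one separation call.

> **Algorithm 2: Accelerated Spread Descent**
>
> 1. Set $\lambda_0=\lambda$, $x_0=z_0=x(\lambda)$, $S=\operatorname{supp}\lambda$, $Y=\emptyset$ and $i=0$.
> 2. While $i<N$:
>    - For $t=i+1,\dots,i+b$:
>      - add $y_t=(1-\theta)x_{t-1}+\theta z_{t-1}$ to $Y$, with a first-order call if it is new;
>      - solve (9) for $M_t=m_Y+\langle a,\cdot\rangle$, obtaining $\lambda_t,x_t,\nu_t,\ell_t,U_t$;
>      - set $G_t=\nabla f(y_t)-\nabla m_Y(x_t)$ and $z_t=z_{t-1}-G_t/(\theta L)$.
>    - Let $\bar\ell$ be the average of these $b$ prices. Call $\operatorname{LPsep}_P(\nabla\bar\ell,x_{i+b},K\bar\ell(x_{i+b}),K)$.
>    - If a vertex is returned, add it to $S$ and discard the block, keeping $Y$. Otherwise accept the block and set $i\leftarrow i+b$.
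> 3. Return $\lambda'=\lambda_N$ and $\bar x=\frac1N\sum_{t=1}^Nx_t$.

For $K>1$ we fix $b=1$. For $K=1$ the block length adapts as follows.

- The first epoch starts with $b=N$.
- Whenever $N/b$ blocks of the current length $b>1$ have been discarded in the current epoch, $b$ is halved.
- Between epochs, $b$ is replaced by $\min\{2b,N\}$.

All lengths are powers of two, so the accepted blocks partition $\{1,\dots,N\}$.

**Lemma 4.3.** Let $f$ be convex and $L$-smooth on $\mathbb R^n$. Algorithm 2 implements Oracle 1 with $\omega=0$ and at most $18\Gamma$ Frank–Wolfe steps. Over $J$ epochs it makes at most $N(3J+\log_2N)$ first-order calls and at most $NJ$ negative calls. For $K=1$, the number of negative calls is also at most $72\sum_j\Gamma_j+2J$.

*Proof.* The separation call is valid because $\bar\ell(x_{i+b})>0$ by Lemma 4.1(i).

*Progress.* Put $U_0=\Theta(\lambda_0)$. The first master value is at most $U_0$, since $y_1=x_0$. As $S$ and $Y$ only grow, the master values are nonincreasing in the order in which they are computed.

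A returned vertex $v$ has $\bar\ell(v)\le0$, so $\ell_t(v)\le0$ for some $t$ in the block. By Lemma 4.1(ii), the next master value is at least $\Phi/18$ below the first value of the discarded block. The values are bounded below by Lemmas 2.1(iii) and 4.2, so the algorithm terminates. With $\Gamma=(U_0-U_N)/\Phi$, there are at most $18\Gamma$ Frank–Wolfe steps. Also $\Theta(\lambda_t)\le U_t$ for all $t$, which gives (3).

*The estimate (4).* From now on $t$ refers to accepted steps. A negative answer means $\bar\ell\ge-(K-1)\bar\ell(x_{i+b})$ on $P$. Either $K=1$, or $b=1$ and $\ell_t(x_t)=\nu_t$. In both cases, summing over blocks gives
$$
\sum_{t=1}^N\big(\nu_t-\ell_t(x^*)\big)\le K\sum_{t=1}^N\nu_t\le KN\,d(\bar x),\tag{11}
$$
where the last step uses Lemma 2.1(iii) and concavity of $d$.

Add the tilt to (10). Apply it at $u=x_{t-1}$, together with Lemma 4.1(i) and $\Theta(\lambda_{t-1})\le U_{t-1}$, and then at $u=x^*$. This gives
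$$
\begin{aligned}
U_{t-1}-U_t&\ge\langle G_t,x_{t-1}-y_t\rangle+\|G_t\|^2/(2L),\\
f_a(x^*)-M_t(x_t)+\Phi(\nu_t-\ell_t(x^*))&\ge\langle G_t,x^*-y_t\rangle+\|G_t\|^2/(2L).
\end{aligned}
$$
Combine these with coefficients $1-\theta$ and $\theta$. The right side becomes
$$
\theta\langle G_t,x^*-z_{t-1}\rangle+\frac{\|G_t\|^2}{2L}=\frac{\theta^2L}2\big(\|z_t-x^*\|^2-\|z_{t-1}-x^*\|^2\big).
$$
Sum over $t$ and divide by $\theta N=128$. By (11), $\theta^2L\le\alpha$ and (1),
$$
\frac1N\sum_tM_t(x_t)-f_a(x^*)\le\Phi\Big(Kd(\bar x)+\frac{\Gamma+h(x_0)}{128}\Big)\le\Phi Q.
$$
Since $f_a\le M_t$ and $f_a$ is convex, $\varphi(\bar x)\le Q$. Next, $\ell_N(x_t)>0$ and $M_N\le M_t$ imply
$$
f_a(x_N)\le M_N(x_N)\le M_N(x_t)+\Phi\nu_N\le M_t(x_t)+\Phi\,d(x_N).
$$
Averaging over $t$ completes (4).

*Counting calls.* A repeated block starts at the same point $y_{i+1}$, so a discarded block wastes at most $b-1$ first-order calls. Each pair of an epoch and a block length therefore wastes at most $N$ calls. The length is halved at most $J+\log_2N$ times, so there are at most $2J+\log_2N$ such pairs. The accepted steps add at most $NJ$ first-order calls and $NJ$ negative calls.

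Finally let $K=1$, and let $n_j=N/b$ for the last length $b$ of epoch $j$, with $n_{-1}=0$. Epoch $j$ has at most $n_j$ negative calls. If it contains a halving, at least $n_j/2$ of its blocks were discarded. Otherwise $n_j=\max\{1,n_{j-1}/2\}$. Thus $n_j\le36\Gamma_j+n_{j-1}/2+1$, and summation proves the last claim. ∎

### 4.1 An implementation with feasible queries

The points $y_t$ may lie outside $P$. If $f$ is defined only on $P$, we use a loop closer to BCG.

> **Algorithm 3: Feasible Spread Descent**
>
> Repeat:
> 1. Put $y=x(\lambda)$ and $S=\operatorname{supp}\lambda$. Solve (9) for $M=m_{\{y\}}+\langle a,\cdot\rangle$, obtaining $\lambda^+,x^+,\nu,\ell,U$.
> 2. If $U\le\Theta(\lambda)-\Phi/18$, set $\lambda\leftarrow\lambda^+$.
> 3. Otherwise call $\operatorname{LPsep}_P(\nabla\ell,x^+,K\nu,K)$. If it returns $v$, replace $\lambda$ by a solution of (9) over $S\cup\{v\}$. If it returns **false**, stop with $\lambda'=\lambda^+$ and $\bar x=x^+$.

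**Lemma 4.4.** Let $f$ be convex and $L$-smooth on $P$. Algorithm 3 implements Oracle 1 with $\omega=8\kappa$. It makes at most $18\Gamma+1$ first-order calls and at most as many separation calls.

*Proof.* By Lemmas 4.1 and 4.2, every round but the last lowers $\Theta$ by at least $\Phi/18$, and the last does not raise it. Since $\Theta$ is bounded below, the loop ends. Taking $\Phi\Gamma$ to be the total decrease proves (3) and the counts.

In the last round, Lemma 4.1(i) and the quadratic form of $M$ give
$$\tfrac L2\|y-x^+\|^2\le\Theta(\lambda)-U<\Phi/18.$$
Hence $G=L(y-x^+)$ has norm at most $Lr/3$. The negative answer gives $\nu-\ell(x^*)\le K\nu$. By (10) at $u=x^*$ and by (2),
$$
\varphi(x^+)\le K\nu+\frac{\langle G,x^+-x^*\rangle+\|G\|^2/(2L)}\Phi\le Kd(x^+)+\frac{\sqrt{2\kappa h(x^+)}}3+\frac1{18}\le Kd(x^+)+\frac{h(x^+)}{128}+8\kappa.
$$
This implies both inequalities in (4). ∎

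## 5 The additive term is necessary

The gradient count depends on $\sqrt\kappa$, whereas $R$ contains $\kappa\|w\|^2$. To show that this difference is unavoidable, we hide one extra vertex behind the usual simplex example [14], using a resisting oracle [16].

**Proposition 5.1.** Let $\kappa\ge1$, let $m\ge\max\{\kappa,2\}$ be an integer, and let
$$f(x,y)=\tfrac12\|x\|^2+\tfrac1{2\kappa}\|y\|^2\qquad\text{on }\mathbb R^{2m}\times\mathbb R^{m+1}.$$
Consider a deterministic method that knows $f$ and a start vertex and makes at most $m-1$ exact linear minimizations. There is a simplex $P$ on which its output is infeasible or has error at least $1/(4m)$. The minimizer is a vertex of $P$ and has an exact profile with $k=q=0$ and $\kappa\|w\|^2\le5m$.

*Proof.* We may assume that there are exactly $m-1$ queries $c_1,\dots,c_{m-1}$. We construct orthonormal vectors $v_1,\dots,v_m$ in the first factor, starting with the given vertex $v_1$. On receiving $c_t$, choose $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and $c_1,\dots,c_t$. Answer with the first minimizer of $\langle c_t,\cdot\rangle$ among $v_1,\dots,v_{t+1}$.

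At the end, choose a unit vector $g$ in the second factor that is orthogonal to all queries and to the output. Put
$$
\gamma=\sqrt{\frac\kappa{4m}},\qquad x^*=\frac1{2m}\sum_iv_i+\gamma g,\qquad P=\operatorname{conv}\{v_1,\dots,v_m,x^*\}.
$$
We have $\langle c_t,v_i\rangle=0$ for $i>t$. So each answer minimizes $c_t$ over all the $v_i$, with a nonpositive value. Since $\langle c_t,x^*\rangle$ is half the average of the $\langle c_t,v_i\rangle$, the answers are correct for $P$.

Direct calculation gives $\langle\nabla f(x^*),v_i-x^*\rangle=0$ for all $i$. Thus $x^*$ is optimal, with value $1/(4m)$. A feasible output orthogonal to $g$ lies in $\operatorname{conv}\{v_i\}$, where $f\ge1/(2m)$.

Finally, $\|v_i-x^*\|^2\le1+\gamma^2$. Hence $w=-\sqrt{1+\gamma^{-2}}\,g$ gives an exact profile with $k=q=0$ and $\kappa\|w\|^2=\kappa+4m$. ∎

On these instances $\Phi_0=1/2$ and $D^2\le2$. For $\varepsilon=1/(5m)$ and $K=1$ we have $\Lambda=O(\log m)$, so Theorem 3.1(i) gives the matching bound of $O(m)$ calls.

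## 6 Final remarks

The improvement is in oracle complexity. BCG is affine invariant and parameter-free, and its descent steps are very cheap. Algorithm 1 uses a Euclidean norm, needs $L$ and $\alpha$, and solves the programs (9) exactly. Its constants have not been optimized, and we make no claim about running time.

The accelerated gradient count requires evaluating $f$ outside $P$. We do not know whether both bounds of Theorem 3.1(i) can be attained with feasible queries only.

## References

1. D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
2. R. E. Barlow, A. W. Marshall, F. Proschan. Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.*, 1963.
3. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
4. G. Braun, S. Pokutta, D. Tu, S. Wright. Blended conditional gradients: the unconditioning of conditional gradients. arXiv:1805.07311.
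5. G. Braun, S. Pokutta, D. Zink. Lazifying conditional gradient algorithms. *ICML*, 2017.
6. V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
7. K. Crammer, M. Dredze, F. Pereira. Exact convex confidence-weighted learning. *NIPS*, 2008.
8. J. Diakonikolas, A. Carderera, S. Pokutta. Locally accelerated conditional gradients. arXiv:1906.07867.
9. D. Garber. Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821.
10. D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243.
11. D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
12. J. Halbey, K. Welzel, S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
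13. S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. arXiv:1511.05932.
14. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
15. G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
16. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
17. Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
18. J. Peña, D. Rodríguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. arXiv:1512.06142.
19. S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.
20. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
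21. K. Tsuji, K. Tanaka, S. Pokutta. Pairwise conditional gradients without swap steps and sparser kernel herding. *ICML*, 2022.
22. E. Wirth, J. Peña, S. Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789.
23. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Properties of the spread

*Proof of Lemma 2.1.* (i) Put $a_v=(v-p)/r$ and $\Sigma=\sum_v\lambda_va_va_v^\top/\rho_v$. Stationarity in $\sigma$, $p$ and $B$ gives
$$
\sum_v\frac{\lambda_v\sigma^2}{\rho_v}=1,\qquad\sum_v\frac{\lambda_va_v}{\rho_v}=0,\qquad\frac{B\Sigma+\Sigma B}2=B^{-1}-I.
$$
In an eigenbasis of $B$, the last equation shows that $\Sigma$ is diagonal. Hence $B\Sigma B=B^2\Sigma=I-B$. These identities are the blocks of the equation in (i). They also imply
$$
B\preceq I,\qquad\nu=1+\operatorname{tr}(I-B),\qquad H_r(\lambda)=-\ln\det\hat B.
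$$

(ii) For the upper bound, insert $(\sigma,B,p)$ in the definition of $H_r(\lambda')$. For the lower bound, let $(\sigma',B',p')$ be the minimizer for $\lambda'$, and set
$$
C=\begin{pmatrix}\sigma'&0\\B'(p-p')/r&B'\end{pmatrix},\qquad Z=\operatorname{diag}(0,I)+\sum_v\lambda'_v\hat vu_v^\top.
$$
Then $C\hat v=(\sigma',B'(v-p')/r)$ and $C\operatorname{diag}(0,I)=\operatorname{diag}(0,B')$. Apply $1+\ln t\le t$ to the singular values of $CZ$, and then the triangle inequality for the nuclear norm:
$$
n+1+\ln|\det(CZ)|\le\|CZ\|_*\le\operatorname{tr}B'+\sum_v\lambda'_v\|C\hat v\|.
$$
Since $\det C=\sigma'\det B'$, this says $H_r(\lambda')\ge\ln|\det Z|$. By (i), $\hat BZ=I+X$. Therefore $\ln|\det Z|=H_r(\lambda)+\ln|\det(I+X)|$.

(iii) Let $\Pi$ be the orthogonal projection onto $(E+\operatorname{span}\{x^*-p\})^\perp$. Then $\|\Pi a_v\|\le\psi(v)/r$, and $\|B^2a_v\|\le\rho_v$. By concavity of $\psi$,
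$$
\operatorname{tr}(\Pi(I-B))=\sum_v\lambda_v\frac{\langle\Pi a_v,B^2a_v\rangle}{\rho_v}\le\frac{\psi(x)}r.
$$
Also $\operatorname{tr}((I-\Pi)(I-B))\le k+1$. This proves the bound on $\nu$.

For the bound on $H_r$, use $\sigma=1$, $p=x^*$, and the matrix that equals $t=r/(r+D)$ on $E$ and $1$ on $E^\perp$. The objective is then at most $k\ln(1/t)+tD/r+\psi(x)/r$. ∎

## B Upper bounds on profiles

**Lemma B.1.** A polytope has an exact profile with $k=s$, $q=0$ and $\|w\|\le D/W_F$.

*Proof.* Let $E$ be the direction space of $F$. If $F=P$, take $w=0$. Otherwise choose a closest pair $y\in\operatorname{aff}F$ and $z\in\operatorname{conv}(V\setminus F)$. Write $y=(1+t)y'-ty''$ with $y',y''\in F$ and $t\ge0$ minimal, which is possible by compactness. Let $F'$ be the smallest face containing $y'$.

If $t>0$, a decomposition of $y''$ into vertices of $F$ uses no vertex of $F'$. Indeed, $y'$ is in the relative interior of $F'$. A small multiple of such a vertex could therefore be cancelled from $(1+t)y'$ and $ty''$, reducing $t$. Hence, for any value of $t$, the point $(ty''+z)/(1+t)$ lies in $\operatorname{conv}(V\setminus F')$, and
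$$
\|y-z\|=(1+t)\Big\|y'-\frac{ty''+z}{1+t}\Big\|\ge W_F.
$$
The unit vector $u=(z-y)/\|z-y\|$ is orthogonal to $E$ and satisfies $\langle u,v-x^*\rangle\ge W_F$ on $V\setminus F$. With $w=Du/W_F$, the profile inequality holds at every vertex. It extends to $P$ by convexity. ∎

The next proof uses three standard facts.

- The Langevin diffusion of a strongly convex potential with Lipschitz gradient converges in law to its Gibbs measure.
- Weak limits and linear images of log-concave probability measures are log-concave [3].
- A nonnegative log-concave random variable has standard deviation at most its mean [2].

**Lemma B.2.** Every compact convex set has an exact profile with $q=0$ and $k+\|w\|^2\le16\delta$.

*Proof.* We first construct a log-concave vector in the polar cone $T^\circ$ that is close to a Gaussian. By Moreau's decomposition, $\frac12\|\Pi_Tx\|^2$ is convex with gradient $\Pi_Tx$. Moreover $\langle x,\Pi_Tx\rangle=\|\Pi_Tx\|^2$, and $\langle x,y\rangle\le\|\Pi_Tx\|\|y\|$ for $y\in T$.

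Fix $c>0$. Start two diffusions at the same standard Gaussian vector and drive them by the same Brownian motion $\mathcal W$:
$$
dg_t=-g_t\,dt+\sqrt2\,d\mathcal W_t,\qquad dX_t=-(X_t+c\,\Pi_TX_t)\,dt+\sqrt2\,d\mathcal W_t.
$$
Then $g_t$ stays standard Gaussian, and
$$
Y_t:=g_t-X_t=c\int_0^te^{\tau-t}\,\Pi_TX_\tau\,d\tau\in T.
$$
Itô's formula gives $\frac d{dt}\mathbb E\|X_t\|^2\le2n-2\mathbb E\|X_t\|^2$, so $\mathbb E\|X_t\|^2\le n=\mathbb E\|g_t\|^2$. Expanding $X_t=g_t-Y_t$, we get
$$
\mathbb E\|Y_t\|^2\le2\,\mathbb E\langle g_t,Y_t\rangle\le2\sqrt{\delta\,\mathbb E\|Y_t\|^2}.
$$
Hence $\mathbb E\|g_t-X_t\|^2\le4\delta$.

As $t\to\infty$, the law of $X_t$ tends to the log-concave density proportional to $\exp(-\|x\|^2/2-c\|\Pi_Tx\|^2/2)$. Under this density, integration by parts gives $\mathbb E\|X\|^2+c\,\mathbb E\|\Pi_TX\|^2=n$. Second moments are bounded, so we can take subsequential weak limits of the joint laws, first as $t\to\infty$ and then as $c\to\infty$. By Fatou's lemma, this yields a standard Gaussian $g$ and a log-concave $X\in T^\circ$ with $\mathbb E\|g-X\|^2\le4\delta$.

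Let the covariance of $X$ have eigenvalues $\sigma_i^2$ with $\sigma_i\ge0$. In an eigenbasis, the $i$-th coordinate of $g-X$ has standard deviation at least $|1-\sigma_i|$. Therefore
$$
\|\mathbb EX\|^2+\sum_i(1-\sigma_i)^2\le4\delta.
$$
Let $E$ be spanned by the eigenvectors with $\sigma_i<1/2$, and let $w=-2\,\mathbb EX$. Then $k+\|w\|^2\le16\delta$. For $z\in T$, the variable $-\langle z,X\rangle$ is nonnegative and log-concave. Thus
$$
\operatorname{dist}(z,E)\le2\sqrt{\operatorname{Var}\langle z,X\rangle}\le-2\,\mathbb E\langle z,X\rangle=\langle w,z\rangle.
$$
Since $P-x^*\subset T$, this is the required profile. ∎

**Lemma B.3.** With $m$ and $\gamma$ as in Corollary 3.2, the spectrahedron with the Frobenius norm has an exact profile with $k=m(m+1)/2$, $w=0$ and $q=2L/\gamma$.

*Proof.* Write matrices in block form, with the first block on the least eigenspace of $\nabla f(x^*)$. Let $E$ consist of the symmetric matrices supported on that block. Optimality gives $x^*\in E$. For $X\in P$ and $t=\operatorname{tr}X_{22}$, positive semidefiniteness yields
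$$
\operatorname{dist}(X-x^*,E)^2=2\|X_{12}\|_{\mathrm F}^2+\|X_{22}\|_{\mathrm F}^2\le2t(1-t)+t^2\le2t\le\frac2\gamma\langle\nabla f(x^*),X-x^*\rangle.\qquad∎
$$
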